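\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PM}{\mathcal{PM}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Analysis of Percentile Mechanisms for Locating Facilities with Insufficient Capacity on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents on $[0,1]$ who compete in a First-Come-First-Served game for $m$ facilities of total capacity less than $n$. Auricchio, Clough, and Zhang analyzed the percentile mechanisms whose ranks are at least two apart. They gave a condition for all pure Nash Equilibria to have the same Social Welfare, computed the approximation ratio under this condition, and selected the best ranks. For $m\ge2$ facilities of capacity $k$ and $n\ge(2k-1)m$, the best ratio is below $1+\frac1{2m-1}$. We give a short, self-contained proof of this result and of its counterpart for two facilities of different capacities. The condition says that certain windows of agents around the facilities are disjoint. A counting argument then decouples the facilities, and one inequality per window replaces the search for a worst-case instance. The proof also corrects the original formulas in some boundary cases. The necessity of the condition is proved for capacities at least $2$, and it can fail otherwise.
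\end{abstract}

\noindent\textbf{Keywords:} Capacitated Facility Location, Percentile Mechanisms, Nash Equilibrium, Approximation Ratio

\section{Introduction}

In the $m$-Capacitated Facility Location Problem ($m$-CFLP), a planner chooses sites for $m$ facilities, such as clinics or schools, each with a limited number of seats. When the positions of the agents are private, the planner needs a mechanism that gives them no reason to lie. The price of this requirement is measured by the approximation ratio, which compares the optimal Social Welfare with that of the mechanism in the worst case.

This paper concerns the version with fewer seats than agents \cite{ACLP}. The planner only chooses the sites, and the seats are allocated by a First-Come-First-Served (FCFS) game. With several facilities, this game may have equilibria of different welfare. Auricchio, Clough, and Zhang \cite{ACZ} call a mechanism Equilibrium Stable (ES) if this never happens at its output. Their main result determines the stability and the approximation ratio of the percentile mechanisms with well-separated ranks. Our aim is to prove it more simply.

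\subsection*{Our Contribution}

Let the capacities be $k_1,\dots,k_m$, with sum $K<n$ and maximum $\kappa$. A percentile mechanism fixes ranks $i_1\le\dots\le i_m$ and puts facility $j$ at the $i_j$-th smallest report. The analysis rests on the condition
\begin{equation}\label{eq:gap}
i_{j+1}-i_j\ge k_j+k_{j+1}-1\qquad(1\le j<m)
\end{equation}
and on the number
\begin{equation}\label{eq:D}
D=\max\Big\{\frac{\kappa-1}{2},\;k_1-i_1,\;k_m-(n+1-i_m)\Big\}.
\end{equation}
First, we show that \eqref{eq:gap} makes the mechanism ES (Theorem~\ref{thm:suff}). It is also necessary when all capacities and all differences $i_{j+1}-i_j$ are at least $2$ (Theorem~\ref{thm:nec}). We then show that, under \eqref{eq:gap}, the approximation ratio is at most $K/(K-D)$, with equality if $n\ge K+\kappa$ (Theorem~\ref{thm:ratio}).

Lastly, we read off the exact ratios and the best ranks in the two settings of \cite{ACZ}. Theorem~\ref{thm:two} treats two facilities and every $n>K$, as in \cite[Theorems 3--5]{ACZ}. Theorem~\ref{thm:equal} treats $m\ge2$ facilities of capacity $k$, as in \cite[Theorems 8--10]{ACZ}, and gives the bound $1+\frac1{2m-1}$ for $n\ge(2k-1)m$. Some boundary cases of those statements are false as printed. We prove corrected versions and give counterexamples in Remarks~\ref{rem:one}--\ref{rem:equal}. We do not revisit the separate results of \cite{ACZ} on equal or adjacent ranks and on higher dimensions.

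The main simplification concerns the ratio. In \cite{ACZ}, one argues that the worst instance lies in a parametric family and then minimizes over that family. This is done in several regimes for two facilities, and again for $m$ facilities. We need no reduction of this kind. Condition \eqref{eq:gap} gives each facility its own window of agents, and the facility loses at most $D$ times the length of its window. The lengths add up to at most $1$, so the total loss is at most $D$. The argument is the same for all $m$ and all capacities.

\subsection*{Related Work}

Approximate mechanism design for facility location goes back to \cite{PT}, and percentile mechanisms to \cite{SBS}. Capacities that suffice for all agents are studied in \cite{ACLLW,W}. The model with scarce seats is due to Aziz, Chan, Lee, and Parkes \cite{ACLP}, who treat one facility. Their bound $2k/(k+1)$ for the median is the case $m=1$, $D=(k-1)/2$ of the bound above. The closest work is \cite{ACZ}, with its conference version \cite{ACZconf}, and we know of no other proof of its main result. The Bayesian study \cite{AZ} builds on its stability condition.

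Several ingredients are borrowed. The greedy equilibrium of Theorem~\ref{thm:greedy} is that of \cite{ACZ}, and it is standard for matchings with aligned preferences (see \cite{ERS}). Theorem~\ref{thm:truth} follows \cite{ACZ}, together with the observation in \cite{ACLP} that an agent cannot advance in the queue of a facility that moves away. The instance in Theorem~\ref{thm:nec} and the three instances in Theorem~\ref{thm:ratio} are adapted from \cite{ACZ}. The idea that each facility serves its nearest agents also appears there, argued for two facilities and then applied pairwise. We prove it by a single count that covers all facilities and all ties. No result of these papers is used without proof.

\section{Setting Statement}

There are $n$ agents with positions $\vec x\in[0,1]^n$. Facility $j\in[m]$ has an integer capacity $k_j\ge1$ and a position $y_j\in[0,1]$. Throughout, $K=\sum_jk_j<n$ and $\kappa=\max_jk_j$.

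\subsection{The First-Come-First-Served Game}

Every agent picks one facility. Facility $j$ queues the agents who picked it by their distance from $y_j$, breaking ties by a fixed priority order, and serves the first $k_j$ of them (all of them if there are fewer). We write $T_j$ for the set it serves. An agent $a\in T_j$ has utility $1-|x_a-y_j|$, and an unserved agent has utility $0$. The Social Welfare (SW) is the sum of the utilities, so it never exceeds $K$. By NE we mean a pure Nash Equilibrium.

The \emph{greedy procedure} lists the pairs $(a,j)$ by increasing $|x_a-y_j|$, then by the priority of $a$, with the remaining ties ordered arbitrarily. It scans the list and assigns $a$ to $j$ whenever $a$ is still free and $j$ has a free seat. Assigned agents pick their facility, and the others pick any facility.

\begin{theorem}\label{thm:greedy}
Every run of the greedy procedure gives a NE in which exactly the assigned agents are served.
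\end{theorem}

\begin{proof}
Suppose that $a$ stays free, or is assigned to a facility farther than $j$. Then $a$ was free when $(a,j)$ was scanned, so $j$ had already been filled by agents who precede $a$ in its queue. Hence $a$ would not be served at $j$. It follows that free agents displace nobody and that no deviation is profitable.
\end{proof}

\subsection{Mechanism Design Aspects}

A mechanism $M$ maps the reported positions to $\vec y=(y_1,\dots,y_m)$. Queues and utilities depend on the true positions. We write $SW_{opt}(\vec x)$ for the supremum of the SW over all $\vec y$ and all their NE.

\begin{definition}[\cite{ACZ}]
A mechanism $M$ is \emph{absolutely truthful} if, whichever facilities the other agents pick, no agent can raise its best attainable utility by misreporting. Such a mechanism is \emph{Equilibrium Stable} (ES) if, for every $\vec x$, all NE at $M(\vec x)$ have the same welfare $SW_M(\vec x)$. Its \emph{approximation ratio} is then
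\[
ar(M)=\sup_{\vec x}\frac{SW_{opt}(\vec x)}{SW_M(\vec x)}.
\]
\end{definition}

\section{Stability and Approximation Ratio of Percentile Mechanisms}

From now on we index the agents so that $x_1\le\dots\le x_n$. This indexing need not agree with the priority order.

\begin{definition}[\cite{SBS}]
The \emph{percentile mechanism} $\PM$ with ranks $1\le i_1\le\dots\le i_m\le n$ puts facility $j$ at the $i_j$-th smallest report. Following \cite{ACZ}, we call it \emph{Wide-Gap} (WG) if $i_{j+1}-i_j\ge2$ for all $j<m$.
\end{definition}

In terms of a percentile vector $\vec v\in[0,1]^m$, the ranks are $i_j=\floor{(n-1)v_j}+1$. Any ranks can be obtained by taking $v_j=i_j/n$.

\begin{theorem}\label{thm:truth}
Every percentile mechanism is absolutely truthful.
\end{theorem}

\begin{proof}
Let a misreport of agent $a$ move facility $j$ from $y_j$ to $y_j'$. If $x_a<y_j$, at least $n-i_j+1$ other reports are at least $y_j$, so $y_j'\ge y_j$. Likewise, $x_a>y_j$ gives $y_j'\le y_j$. Thus the distance from $a$ to the facility always grows by exactly $|y_j'-y_j|$, and that of any other agent grows by at most this amount. Whoever preceded $a$ in the queue still does. So, for any fixed picks, the utility of $a$ does not increase.
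\end{proof}

\subsection{The Equilibrium Stable Mechanisms}

The \emph{window} of facility $j$ is the set of agents
\[
W_j=\{a\in[n]:|a-i_j|<k_j\}.
\]
Under \eqref{eq:gap}, each window ends before the next one begins. Let $c_j$ be the sum of the $k_j$ smallest of the $n$ distances $|x_a-y_j|$.

\begin{theorem}\label{thm:suff}
If \eqref{eq:gap} holds, every NE at $\PM(\vec x)$ has welfare $K-\sum_jc_j$. In particular, $\PM$ is ES.
\end{theorem}

\begin{proof}
Fix a NE. Let $\rho_j=\max_{a\in T_j}|x_a-y_j|$ if $|T_j|=k_j$, and let $\rho_j=1$ otherwise. Say that $j$ \emph{skips} $a$ if $a\notin T_j$ and $|x_a-y_j|<\rho_j$. A facility that skips nobody serves $k_j$ nearest agents, except possibly for some at distance $1$, whose utility would be zero. It therefore contributes $k_j-c_j$, and it suffices to rule out skips.

Suppose that $j$ skips $a$, with $d=|x_a-y_j|$ minimal among all skips. Let $Z$ be the set of agents located at $x_a$. Since $d<\rho_j$, fewer than $k_j$ agents within distance $d$ of $y_j$ pick $j$. So every agent of $Z$ can secure $1-d>0$ by picking $j$, and is therefore served by some facility within distance $d$.

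For each $l\in[m]$, let $A_l$ be the set of agents that $l$ serves within distance $d$, and add $a$ to $A_j$. Then $|A_l|\le k_l$ for all $l$. These sets cover $Z$ and cover $a$ twice, while the windows are disjoint. Hence, for some $l$,
\[
|A_l\cap Z|>|W_l\cap Z|.
\]
In particular, some $b\in Z$ lies outside $W_l$. Let $H\subseteq W_l$ consist of the $k_l$ consecutive indices that start at $i_l$ and run toward $b$. These agents lie between $y_l$ and $x_a$, so those in $H\setminus Z$ are strictly closer to $y_l$ than $x_a$ is. Also $|x_a-y_l|\le\min\{d,\rho_l\}$, because $A_l$ meets $Z$. The minimality of $d$ now gives $H\setminus Z\subseteq A_l$. Therefore
\[
|A_l|\ge|H\setminus Z|+|A_l\cap Z|>|H\setminus Z|+|H\cap Z|=k_l,
\]
a contradiction.
\end{proof}

Next, we prove the converse.

\begin{theorem}\label{thm:nec}
If all capacities are at least $2$, every ES WG mechanism satisfies \eqref{eq:gap}.
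\end{theorem}

\begin{proof}
Suppose that \eqref{eq:gap} fails at $j$. The number $h$ of indices strictly between $i_j$ and $i_{j+1}$ then satisfies $1\le h\le k_j+k_{j+1}-3$. Put these $h$ agents at $0.7$, agent $i_j$ at $0.6$, agent $i_{j+1}$ at $0.8$, all earlier agents at $0$, and all later agents at $1$. Every facility other than $j$ and $j+1$ is at $0$ or $1$.

Run the greedy procedure, with a fixed order on the pairs at distance $0$. The agents at $0.7$ come next, and they are tied between $j$ and $j+1$. Since $h-1\le(k_j-2)+(k_{j+1}-2)$, we can seat all but one of them while leaving a free seat at both facilities. The last one can go either way, which gives two runs. In both, the two facilities are left with $\delta=k_j+k_{j+1}-h-2$ free seats. The number $t$ of these that belong to $j+1$ differs by one between the runs.

Let $R$ be the number of free agents at $1$, and let $r=\min\{R,\delta\}$. The procedure continues by sending agents from $1$ to $j+1$, then from $1$ to $j$, then from $0$ to $j$, and then from $0$ to $j+1$. Free agents outnumber free seats, so the $\delta$ seats go to $r$ agents from $1$ and $\delta-r$ agents from $0$. Exactly $|t-r|$ of them use the farther of the two facilities, at an extra distance of $0.2$. All later assignments have utility $0$. The SW is thus $C-0.2\,|t-r|$, where $C$ and the integer $r$ are the same in both runs. The two NE have different welfare.
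\end{proof}

\begin{remark}\label{rem:one}
The assumption on the capacities is missing from \cite[Theorem 3]{ACZ}, but it is needed: if $m=2$ and $k_2=1$, all ranks give an ES mechanism. Indeed, if $y_1<y_2$, then in every NE facility $2$ serves an agent at $y_2$, and facility $1$ collects the $k_1$ highest utilities available from the other agents. If $y_1=y_2$, the two facilities collect the $K$ highest utilities.
\end{remark}

\subsection{The Approximation Ratio}

Recall the number $D$ from \eqref{eq:D}, and note that $0\le D<K$.

\begin{theorem}\label{thm:ratio}
Let $\PM$ be a percentile mechanism.
\begin{enumerate}
\item[(i)] If \eqref{eq:gap} holds, then $SW_{\PM}(\vec x)\ge K-D$ for all $\vec x$, and so $ar(\PM)\le\frac K{K-D}$.
\item[(ii)] If $\PM$ is ES and $n\ge K+\kappa$, then $ar(\PM)\ge\frac K{K-D}$, whether or not \eqref{eq:gap} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
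(i) Let the positions of the agents in $W_j$ span the interval $[y_j-\alpha_j,\,y_j+\beta_j]$. These intervals have disjoint interiors, so $\sum_j(\alpha_j+\beta_j)\le1$. By Theorem~\ref{thm:suff}, it suffices to show that $c_j\le D(\alpha_j+\beta_j)$.

By symmetry, assume $\alpha_j\le\beta_j$. Take agent $i_j$, the $p=\min\{k_j,i_j\}-1$ agents just before it, and the $q=\max\{0,k_j-i_j\}$ agents just after it. These are $k_j$ agents of $W_j$. We have $p+q=k_j-1\le2D$. We also have $q\le D$, since \eqref{eq:gap} gives $q=0$ for $j>1$. Hence
\[
c_j\le p\alpha_j+q\beta_j=(p+q)\alpha_j+q(\beta_j-\alpha_j)\le2D\alpha_j+D(\beta_j-\alpha_j)=D(\alpha_j+\beta_j).
\]

(ii) Fix $j$ with $k_j=\kappa$, and consider one instance for each term of \eqref{eq:D}.
\begin{itemize}
\item In $\vec x^{\,C}$, agent $i_j$ is at $\frac12$, the earlier agents are at $0$, and the later ones are at $1$. Facility $j$ contributes at most $k_j-\frac{\kappa-1}2$.
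\item In $\vec x^{\,L}$, agents $1,\dots,i_1$ are at $0$ and the rest are at $1$. Facility $1$ contributes at most $i_1$.
\item In $\vec x^{\,R}$, agents $i_m,\dots,n$ are at $1$ and the rest are at $0$. Facility $m$ contributes at most $n+1-i_m$.
\end{itemize}
On an instance whose term equals $D$, the mechanism has welfare at most $K-D$. This holds for every $n>K$.

It remains to see that $SW_{opt}=K$. Each instance has $n_0$ agents at $0$ and $n_1$ agents at $1$, where $n_0+n_1\ge n-1\ge K+\kappa-1$. Put facilities at $0$, one at a time, as long as their total capacity stays at most $n_0$. If any facilities remain, their total capacity is at most $K-(n_0-\kappa+1)\le n_1$, and we put them at $1$. The greedy procedure then fills every seat at distance $0$.
\end{proof}

\subsection{Placing Two Facilities}

Let $m=2$, so that \eqref{eq:gap} reads $i_2-i_1\ge K-1$. Reflecting the interval if necessary, we assume $k_1\ge k_2$. For $k_2\ge2$, Theorems~\ref{thm:suff} and~\ref{thm:nec} show that this inequality describes exactly the ES WG mechanisms. Theorem~\ref{thm:ratio} already gives their ratio when $n\ge K+k_1$. We now allow every $n>K$.

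\begin{theorem}\label{thm:two}
Let $m=2$, $k_1\ge k_2$, and $i_2-i_1\ge K-1$. Then
\begin{equation}\label{eq:two}
ar(\PM)=\frac{K}{\min\{k_2+\frac{k_1+1}2,\;k_2+i_1,\;k_1+n+1-i_2\}},
\end{equation}
except that the numerator is $K-1$ when
\begin{equation}\label{eq:exc}
i_1=n-K+1\quad\text{and}\quad i_1<k_2\le k_1-i_1.
\end{equation}
Among these mechanisms, the ratio is minimized by $i_1=\min\{\floor{n/2},n-k_1\}+1-k_2$ and $i_2=i_1+K-1$. For these ranks the denominator is
\[
\min\Big\{k_2+\frac{k_1+1}2,\;\floor{n/2}+1,\;n-k_1+1\Big\}.
\]
\end{theorem}

\begin{proof}
The denominator of \eqref{eq:two} is $K-D$. So \eqref{eq:two} follows once $SW_{opt}=K$ on one of $\vec x^{\,C}$ (with $j=1$), $\vec x^{\,L}$, $\vec x^{\,R}$ whose term equals $D$. For this it is enough to have $K$ agents at one endpoint, or $k_2$ agents at $0$ and $k_1$ agents at $1$.

If $D=k_2-(n+1-i_2)$, then $i_2>K$, since otherwise $(i_1,i_2)=(1,K)$ and $k_1-i_1>D$. So $\vec x^{\,R}$ has at least $K$ agents at $0$.

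In all other cases we use $\vec x^{\,C}$ or $\vec x^{\,L}$, which have $n-i_1\ge K-1\ge k_1$ agents at $1$. We are done unless $i_1=n-K+1$, in which case $i_2=n$ and $D>k_2-1$. If $D=\frac{k_1-1}2$, the number of agents at $0$ in $\vec x^{\,C}$ is $i_1-1\ge k_1-1-D=D>k_2-1$, which suffices. If $D=k_1-i_1$, then $\vec x^{\,L}$ has $i_1$ agents at $0$, which suffices unless \eqref{eq:exc} holds.

Now assume \eqref{eq:exc}, so that $D=k_1-i_1\ge k_2>i_1$. Given $\vec x$, let $g=x_{i_1+1}-x_{i_1}$. Only $K-1$ agents have index above $i_1$, and both capacities exceed $i_1$. Under any placement, therefore, either a seat is empty or some facility serves two agents $a\le i_1<b$. Hence $SW_{opt}(\vec x)\le K-g$. Bounding $c_1$ by the first $k_1$ agents and $c_2$ by the last $k_2$, we get
\[
c_1+c_2\le(i_1-1)\alpha_1+g+(D-1)\beta_1+(k_2-1)\alpha_2\le D-1+g.
\]
The ratio on $\vec x$ is thus at most $\frac{K-g}{K-g-(D-1)}\le\frac{K-1}{K-D}$. Equality holds on $\vec x^{\,L}$, where placing both facilities at $1$ gives welfare $K-1$.

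Lastly, the second and third terms in the denominator of \eqref{eq:two} are integers with sum at most $n+2$, and the second is at most $n-k_1+1$. Their minimum is therefore at most $\min\{\floor{n/2},n-k_1\}+1$, and the stated ranks attain this value. If some ranks satisfy \eqref{eq:exc}, then $n<2k_1$ and they are the stated ranks. So the stated ranks also have the smallest numerator.
\end{proof}

For $k_1=k_2=k$ and $n\ge3k$, the best ratio is $\frac{4k}{3k+1}<\frac43$. By Theorem~\ref{thm:ratio}(ii), no ES percentile mechanism does better.

\begin{remark}\label{rem:two}
Theorem~\ref{thm:two} replaces the case distinctions of \cite[Theorems 4 and 5]{ACZ}, which fail for some ranks near the ends. For capacities $(2,2)$, $n=6$, and ranks $(1,5)$, the printed ratio is $8/7$, while $\vec x^{\,L}$ gives $4/3$. The exception \eqref{eq:exc} is also absent there. For capacities $(10,3)$, $n=14$, and ranks $(2,14)$, the printed ratio is $13/5$ and the true one is $12/5$.
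\end{remark}

\subsection{Beyond Two Facilities}

For equal capacities, the result is a direct specialization of Theorems~\ref{thm:suff}--\ref{thm:ratio}.

\begin{theorem}\label{thm:equal}
Let $m\ge2$, let all capacities equal $k$, and let $n>mk$. A WG mechanism is ES if and only if $i_{j+1}-i_j\ge2k-1$ for all $j<m$. If moreover $n\ge(2k-1)m$, the following hold.
\begin{enumerate}
\item[(i)] Every percentile mechanism that satisfies these inequalities has
\[
ar(\PM)=\frac{mk}{(m-1)k+\min\{\frac{k+1}2,\;i_1,\;n+1-i_m\}}.
\]
\item[(ii)] The ranks $i_j=k+(2k-1)(j-1)$ give an absolutely truthful ES mechanism with
\[
ar(\PM)=\frac{mk}{(m-\frac12)k+\frac12}<1+\frac1{2m-1},
\]
and no ES percentile mechanism, WG or not, has a smaller ratio.
\end{enumerate}
\end{theorem}

\begin{proof}
The characterization follows from Theorems~\ref{thm:suff} and~\ref{thm:nec}; for $k=1$, every WG mechanism satisfies the inequalities.

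Let $n\ge(2k-1)m$. Then $n\ge(m+1)k=K+\kappa$. For $k=1$ this is the assumption $n>mk$, and for $k\ge2$ it follows from $(2k-1)m-(m+1)k=(k-1)(m-1)-1\ge0$. Both parts of Theorem~\ref{thm:ratio} apply, which proves (i).

The ranks in (ii) satisfy \eqref{eq:gap}, $i_1=k$, and $n+1-i_m\ge k$. Hence $D=\frac{k-1}2$, which gives the stated ratio. It is less than $\frac{mk}{(m-1/2)k}=1+\frac1{2m-1}$. Every choice of ranks has $D\ge\frac{k-1}2$, so Theorem~\ref{thm:ratio}(ii) gives optimality.
\end{proof}

\begin{remark}\label{rem:equal}
The formula in \cite[Theorem 9]{ACZ} differs from (i) in its treatment of the end ranks. For $m=3$, $k=2$, and $n=10$, it gives $12/11$ for the ranks $(1,4,7)$ and $3/2$ for their mirror image $(4,7,10)$. Both ratios equal $6/5$.

The mechanism of \cite[Theorem 10]{ACZ} has the same spacing as in (ii), but starts at $i_1=\floor{(n-2k(m-1)+1)/2}$. For $n\ge2km$ it has $i_1\ge k$ and $n+1-i_m\ge k$, so by (i) it is also optimal. For smaller $n$ it need not be. With $m=4$, $k=2$, and $n=13$, its ratio is $8/7$, while (ii) gives $16/15$.
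\end{remark}

\section{Conclusion and Future Works}

Disjoint windows account for both properties of the mechanisms that satisfy \eqref{eq:gap}. Because the windows share no agents, the welfare does not depend on the equilibrium. Because their lengths sum to at most $1$, the welfare is at least $K-D$. Our argument does not classify the ES mechanisms with $m\ge3$ that mix wide gaps with equal or adjacent ranks. Nor does it decide whether an ES mechanism outside the percentile class can improve on Theorem~\ref{thm:equal}.

\begin{thebibliography}{9}

\bibitem{ACZ} G. Auricchio, H. J. Clough, J. Zhang. Mechanism design for locating facilities with capacities with insufficient resources. arXiv:2407.18547, 2024.

\bibitem{ACZconf} G. Auricchio, H. J. Clough, J. Zhang. On the capacitated facility location problem with scarce resources. \emph{Proc. UAI}, PMLR 244:186--202, 2024.

\bibitem{AZ} G. Auricchio, J. Zhang. Designing optimal mechanisms to locate facilities with insufficient capacity for Bayesian agents. \emph{Proc. AAAI} 40(20), 2026. arXiv:2412.00563.

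\bibitem{ACLLW} H. Aziz, H. Chan, B. E. Lee, B. Li, T. Walsh. Facility location problem with capacity constraints: algorithmic and mechanism design perspectives. \emph{Proc. AAAI}, 2020.

\bibitem{ACLP} H. Aziz, H. Chan, B. E. Lee, D. C. Parkes. The capacity constrained facility location problem. \emph{Games and Economic Behavior} 124:478--490, 2020.

\bibitem{ERS} F. Echenique, J. Root, F. Sandomirskiy. Stable matching as transport: a welfarist perspective on market design. arXiv:2402.13378, 2024.

\bibitem{PT} A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation} 1(4), 2013.

\bibitem{SBS} X. Sui, C. Boutilier, T. Sandholm. Analysis and optimization of multi-dimensional percentile mechanisms. \emph{Proc. IJCAI}, 2013.

\bibitem{W} T. Walsh. Strategy proof mechanisms for facility location with capacity limits. \emph{Proc. IJCAI}, 2022.

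\end{thebibliography}
\end{document}
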